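# Multiset-based Higher-order Graph Neural Networks with Multiplicity at Most Five Capture the Weisfeiler-Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks save memory by replacing tuples of vertices with sets or multisets. The resulting models are bounded from above by the Weisfeiler-Leman (WL) hierarchy, but it is much less clear how much of that hierarchy they retain. A multiset can record the order of $k$ vertices by using $k$ different multiplicities. We prove that on graphs a fixed number of multiplicities is enough. For every $k$ there is a $K$ such that the star-extended multiset algorithm of order $K$, with no vertex of the graph repeated more than **five** times, refines $k$-WL on all finite vertex-labeled graphs. The same holds for the set-based algorithms, including the local one, once a labeled path of four vertices is attached to every vertex and $K$ padding vertices are added. The proof rests on a symmetry-breaking theorem obtained from cut-rank and walk counts. Our $K$ is a tower of exponentials of constant height in $k$, and multiplicities below five remain open. We also show that the unrestricted multiset algorithms form a hierarchy without the star extension.

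# 1 Introduction

The $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL) colors ordered $k$-tuples of vertices. It is the standard measure of expressive power for graph neural networks (GNNs). Many implemented higher-order networks store one vector per *unordered* group of vertices instead [Morris et al., 2019, Zhao et al., 2022, Vasileiou, 2023]. This raises a basic question. Can a larger group always make up for the missing order, or does some fixed level of the WL hierarchy stay out of reach?

Repetition offers one answer, since position $i$ of a tuple can be recorded by $i$ copies of its entry. But this simply stores the tuple in another form. The question has real content when multiplicities are bounded independently of $k$. A large multiset then gives the same multiplicity to many vertices, and their order has to be recovered from the graph. Local symmetries, such as those of the graphs of Cai et al. [1992], make this difficult.

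## 1.1 Related work

Set-based refinement was used for kernels by Morris et al. [2017] and for GNNs by Morris et al. [2019]. Morris et al. [2020] developed local tuple-based variants. The exact correspondence with counting logic concerns tuples and not sets, as Kuusisto and Lutz [2026] point out.

Two works are closest to ours. Vasileiou [2023] proves that the tuple algorithm refines the multiset algorithm of the same order, which refines the set algorithm. That thesis does not establish that the multiset algorithms form a hierarchy, and obtains one by adding a special vertex, the star. Zhao et al. [2022] prove similar upper bounds. They also exhibit pairs that their multiset algorithm of order $k$ separates and $(k-1)$-WL does not, and conjecture that neither order nor repetition matters. Neither work simulates $k$-WL by an unordered algorithm.

Our combinatorial theorem is related in spirit to asymmetric coloring. Babai [2022] proved Tucker's conjecture that a connected locally finite graph has an asymmetric 2-coloring if every nontrivial automorphism moves infinitely many vertices. We need a statement about induced subgraphs of bounded size that tolerates automorphisms of small support, and we do not use his theorem. Our main tool adapts the delete-or-contract step in the linking theorem of Tutte [1965]. This step is known as the Bixby–Coullard inequality and was transferred to cut-rank by Oum [2005].

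## 1.2 Present work

Our main result is Theorem 4.2.4. On all finite simple vertex-labeled graphs, the star-extended multiset algorithm with multiplicities at most five refines $k$-WL, provided its order is at least a constant $K(k)$. No assumption is made on degrees, twins or automorphisms.

The main step is Theorem 3.2.5. Every small vertex set lies in a set $Y$ of bounded size for which there is a second bounded set $Z$ with the following property. The numbers of walks into $Z$ separate any two vertices of $Y$ that *some* vertex outside $Y$ separates. Hence, if only the unordered sets $Y$ and $Z$ are remembered, every remaining ambiguity on $Y$ comes from an automorphism of the whole graph.

We derive a corresponding result for plain sets on an extended graph with $5n+K$ vertices (Corollary 4.3.1). We also settle the hierarchy question for multisets (Proposition 4.4.1), and show that no fixed multiplicity works for relational structures of all arities (Proposition 4.4.2).

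We do not settle the case of plain sets on the unmodified graph. Our bound $K(k)$ is far too large for practical use.

## 1.3 Document structure

Section 2 defines the algorithms. Section 3 proves the symmetry-breaking theorem. Section 4 proves the simulation and its consequences, and Section 5 concludes.

# 2 Preliminaries

## 2.1 Basic notation

Graphs are finite, nonempty, simple, undirected and vertex-labeled. Isomorphisms preserve labels. We write $[n]=\{1,\dots,n\}$, and $S+v$ and $S-v$ for adding and removing one element. For a tuple $\mathbf x$, the tuple $\mathbf x[j\to w]$ has $w$ in place of the $j$-th entry.

The submatrix of $B$ with rows $R$ and columns $C$ is $B[R,C]$. Over any field, rank satisfies the following submodular inequality [Murota, 2000]:

$$
\operatorname{rk}B[R_1,C_1]+\operatorname{rk}B[R_2,C_2]\ \ge\ \operatorname{rk}B[R_1\cup R_2,\,C_1\cap C_2]+\operatorname{rk}B[R_1\cap R_2,\,C_1\cup C_2]. \tag{2.1}
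$$

For a power series $f$ in $\lambda$, $\operatorname{ord}f$ is the least exponent with a nonzero coefficient. We set $\operatorname{ord}0=\infty$.

## 2.2 Refinement algorithms

Each algorithm runs on two graphs in parallel and distinguishes them if their color histograms differ in some round. We write $\mathsf A\sqsubseteq\mathsf B$, and say that $\mathsf A$ refines $\mathsf B$, if $\mathsf A$ distinguishes every pair that $\mathsf B$ distinguishes.

**Tuples.** For $k\ge2$, $k$-WL starts from the ordered isomorphism type $C_0(\mathbf x)$ of a $k$-tuple and sets

$$
C_{t+1}(\mathbf x)=\Big(C_t(\mathbf x),\ \big(\{\!\{C_t(\mathbf x[j\to w]) : w\in V\}\!\}\big)_{j\in[k]}\Big).
$$

Replacing the coordinates one after another shows that $C_{t+k}(\mathbf x)$ determines the histogram of $C_t$. So $k$-WL does not distinguish $G$ and $H$ if one tuple of $G$ and one tuple of $H$ have equal colors in every round.

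**Multisets and sets.** We follow Vasileiou [2023]. The algorithm $K\text{-WL}\{\!\{\cdot\}\!\}$ is color refinement on the multisets of $K$ vertices. The initial color of a multiset is the isomorphism type of the subgraph induced by its support, with multiplicities as additional labels. Two multisets are neighbors if they share $K-1$ elements.

The algorithm $K\text{-WL}\{\cdot\}$ uses only sets. A neighbor is *local* if the two exchanged vertices are adjacent. The variant $\delta\text{-}K\text{-LWL}\{\cdot\}$ aggregates local neighbors only, and $\delta\text{-}K\text{-WL}\{\cdot\}$ aggregates local and other neighbors separately.

**Bounded multiplicity.** The star extension adds one isolated vertex $*$ with a new label. Let $K\text{-WL}\{\!\{\cdot\}\!\}^*_d$ be the multiset algorithm on this extension, restricted to multisets in which every vertex other than $*$ has multiplicity at most $d$. Copies of $*$ act as padding, so in effect the algorithm colors multisets of size at most $K$. The case $d=1$ corresponds to sets.

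# 3 Breaking symmetry with unordered sets

## 3.1 Notation

Let $G$ have vertex set $V$ and adjacency matrix $A$. For $Z\subseteq V$, let $T_Z$ be the diagonal indicator matrix of $Z$, and put

$$
A_Z=A(I-\lambda T_ZA)^{-1}=(I-\lambda AT_Z)^{-1}A .
$$

The coefficient of $\lambda^j$ in $A_Z(u,v)$ counts the walks from $u$ to $v$ with $j$ inner vertices, all of them in $Z$. We take ranks over $\mathbb Q(\lambda)$.

The *profile* of a vertex $y\notin Z$ is

$$
P_Z(y)=\sum_{v\in Z}A_Z(y,v).
$$

It counts, by length, the walks that start at $y$ and then stay in $Z$. It depends only on the rooted graph $G[Z+y]$.

**Definition 1.** An *anchor* is a pair $(Y,Z)$ of disjoint vertex sets such that any two vertices of $Y$ with the same profile $P_Z$ have the same neighbors in $V\setminus Y$. Its size is $|Y\cup Z|$. It *covers* $X$ if $X\subseteq Y$.

It is not enough to put a separating vertex into $Z$ for every pair. Adding one vertex can restore a symmetry that another vertex broke, so the vertices of $Z$ must be chosen together.

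## 3.2 Theoretical results

The first lemma explains why anchors are useful.

**Lemma 3.2.1.** *Let $(Y,Z)$ be an anchor of $G$, and let $\gamma$ be an automorphism of $G[Y\cup Z]$ with $\gamma(Y)=Y$. The permutation that equals $\gamma$ on $Y$ and the identity on $V\setminus Y$ is an automorphism of $G$.*

*Proof.* It preserves labels, and it preserves adjacency inside $Y$ and inside $V\setminus Y$. For $y\in Y$, the vertices $y$ and $\gamma(y)$ have the same profile. Hence they have the same neighbors in $V\setminus Y$. ∎

For the next three lemmas, fix $Y\subseteq V$. Put $O=V\setminus Y$ and $\rho=\operatorname{rk}A[Y,O]$, the *cut-rank* of $Y$.

A *split pair* is a pair $e=(y,y')$ of vertices of $Y$ with different neighborhoods in $O$. For $Z\subseteq O$ and $v\in O$, define

$$
f^Z_e(v)=A_Z(y,v)-A_Z(y',v),\qquad w^Z_e=\sum_{v\in Z}f^Z_e(v)=P_Z(y)-P_Z(y').
$$

We need a small $Z$ with $w^Z_e\ne0$ for every split pair. We first give every $f^Z_e$ a large support, and then use that support to remove all ties.

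**Lemma 3.2.2.** *Let $Z,F\subseteq O$ and $Z'=Z\triangle F$. Put $\varepsilon(v)=1$ for $v\notin Z$ and $\varepsilon(v)=-1$ for $v\in Z$. Let $h=\min_{v\in F}\operatorname{ord}f^Z_e(v)$. Then*

$$
f^{Z'}_e\equiv f^Z_e
\qquad\text{and}\qquad
w^{Z'}_e\equiv w^Z_e+\sum_{v\in F}\varepsilon(v)f^Z_e(v)
\pmod{\lambda^{h+1}}.
$$

*If $h=\infty$, both congruences are equalities.*

*Proof.* The two expressions for $A_Z$ give the identity $A_{Z'}-A_Z=\lambda A_Z(T_{Z'}-T_Z)A_{Z'}$. Therefore

$$
f^{Z'}_e(u)=f^Z_e(u)+\lambda\sum_{v\in F}\varepsilon(v)f^Z_e(v)A_{Z'}(v,u).
$$

This proves the first congruence. Summing it over $u\in Z'$ gives the second. ∎

We build $Z$ by deciding, one vertex at a time, whether to include it. Let $U\subseteq O\setminus Z$ be the set of undecided vertices. Call $(Z,U)$ *$N$-linked* if

$$
\operatorname{rk}A_Z[Y\cup W,\ U\setminus W]\ge\rho\qquad\text{for all }W\subseteq U\text{ with }|W|<N .
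$$

**Lemma 3.2.3.** *If $(Z,U)$ is $2N$-linked and $v\in U$, then $(Z,U-v)$ or $(Z+v,U-v)$ is $N$-linked.*

*Proof.* Write $B=A_Z$ and $B'=A_{Z+v}$. Cutting a walk at its inner visits to $v$ gives

$$
B'=B+c\,B[V,v]\,B[v,V],\qquad c=\frac{\lambda}{1-\lambda B(v,v)}\neq0 .
$$

Suppose both alternatives fail. Then there are sets $W_1,W_2\subseteq U-v$, each of size less than $N$, such that

$$
\operatorname{rk}B[Y\cup W_1,(U-v)\setminus W_1]\le\rho-1,\qquad
\operatorname{rk}B'[Y\cup W_2,(U-v)\setminus W_2]\le\rho-1 .
$$

Let $\hat B$ be $B$ with the entry $(v,v)$ replaced by $-1/c$. The Schur complement of that entry is $B'[V-v,V-v]$. Hence

$$
\operatorname{rk}\hat B[(Y\cup W_2)+v,\ U\setminus W_2]\le\rho .
$$

Apply (2.1) to this submatrix and to $\hat B[Y\cup W_1,(U-v)\setminus W_1]$. With $W_\cup=(W_1\cup W_2)+v$ and $W_\cap=W_1\cap W_2$, we obtain

$$
2\rho-1\ \ge\ \operatorname{rk}\hat B[Y\cup W_\cup,\,U\setminus W_\cup]+\operatorname{rk}\hat B[Y\cup W_\cap,\,U\setminus W_\cap].
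$$

Neither submatrix on the right contains the entry $(v,v)$, so both are submatrices of $B$. The sets $W_\cup$ and $W_\cap$ have fewer than $2N$ elements. The right side is therefore at least $2\rho$, a contradiction. ∎

**Lemma 3.2.4.** *Let $\mathcal E$ be a set of at most $p$ split pairs, and suppose that $(\emptyset,O)$ is $2^{pR}$-linked. Then there is a set $Z_0\subseteq O$ with $|Z_0|\le pR$ such that, for every $e\in\mathcal E$, the function $f^{Z_0}_e$ is nonzero on at least $R$ vertices of $O$.*

*Proof.* We begin with a consequence of linkedness.

**Claim 1.** *If $(Z,U)$ is 1-linked and $e$ is a split pair, then $f^Z_e$ is nonzero somewhere on $U$.*

Every walk counted by $A_Z[Y,U]$ enters $O$ in its first step. So $A_Z[Y,U]=A[Y,O]\,Q$ for some matrix $Q$, and the left kernel of $A[Y,O]$ is contained in that of $A_Z[Y,U]$. The latter matrix has rank at least $\rho$, so the two kernels are equal. For $e=(y,y')$, the difference of the unit vectors at $y$ and $y'$ is not in the first kernel. This proves the claim.

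Start from $(Z,U)=(\emptyset,O)$. For each $e\in\mathcal E$, perform the following step $R$ times. Choose $v\in U$ that minimizes $\operatorname{ord}f^Z_e(v)$, and decide $v$ as Lemma 3.2.3 prescribes.

There are at most $pR$ steps, and each halves the linkedness parameter. So $(Z,U)$ is 2-linked before every step, and the chosen order is finite by Claim 1.

Let $Z_0$ be the final set, and consider a step with data $Z,U,e,v$. We have $Z\triangle Z_0\subseteq U$, and $v$ has the least order in $U$. By Lemma 3.2.2, $f^{Z_0}_e(v)$ has the same lowest nonzero term as $f^Z_e(v)$. The $R$ steps for $e$ choose distinct vertices, which proves the lemma. ∎

For $r\ge1$, define

$$
p=4^r,\qquad R=p\,5^{p},\qquad s(r)=r+r\,2^{pR}+pR+p^2 . \tag{3.1}
$$

**Theorem 3.2.5.** *In every graph, every set $X$ of at most $r$ vertices is covered by an anchor of size at most $s(r)$.*

*Proof.* **Choosing $Y$.** Start with $Y=X$, whose cut-rank is at most $r$. Whenever adding fewer than $2^{pR}$ vertices lowers the cut-rank, add them. This happens at most $r$ times. At the end, $|Y|\le r+r2^{pR}$ and $(\emptyset,O)$ is $2^{pR}$-linked.

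A 0/1 matrix of rank $\rho\le r$ has at most $2^r$ distinct rows, because a row is determined by its entries in a column basis. Choose one vertex of $Y$ for each distinct row of $A[Y,O]$. Let $\mathcal E$ be the set of pairs of distinct chosen vertices, so that $|\mathcal E|\le p$. Vertices with equal rows have equal profiles. It therefore suffices to find $Z\subseteq O$ with $w^Z_e\ne0$ for all $e\in\mathcal E$.

**Choosing $Z$.** Start with the set $Z=Z_0$ from Lemma 3.2.4. Call $e$ *settled* if $w^Z_e\neq0$. We maintain the following invariant: for each unsettled $e$, the function $f^Z_e$ is nonzero on at least $R$ vertices.

**Claim 2.** *If some pair is unsettled, then $Z$ can be changed in at most $p$ vertices so that the invariant is kept, all settled pairs stay settled, and at least one more pair becomes settled.*

Let $e$ be unsettled. For $v\in O$ and $g\in\mathcal E$, put $h=\operatorname{ord}f^Z_g(v)$ and $j=\operatorname{ord}w^Z_g$. We give $v$ one of five types with respect to $g$:

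- *early*, with a sign, if $h<j$;
- *tied*, with a sign, if $h=j<\infty$;
- *late* in all other cases.

The sign is that of the lowest nonzero coefficient of $\varepsilon(v)f^Z_g(v)$.

The support of $f^Z_e$ has at least $p5^p$ elements. So it contains vertices $v_1,\dots,v_p$ that have the same type with respect to every $g\in\mathcal E$. Let $Z_i=Z\triangle\{v_1,\dots,v_i\}$ for $i\in[p]$. Lemma 3.2.2 gives the following for each $g$.

1. *The common type is early.* Let $h$ be the least order of $f^Z_g$ on $v_1,\dots,v_i$. The coefficient of $\lambda^h$ in $w^{Z_i}_g$ is a nonempty sum of nonzero numbers of one sign. Hence $g$ is settled for every $i$.
2. *The common type is tied.* The coefficient of $\lambda^j$ in $w^{Z_i}_g$ is strictly monotone in $i$. Hence $g$ is settled for all but at most one $i$.
3. *The common type is late and $j<\infty$.* The coefficient of $\lambda^j$ does not change, so $g$ stays settled.
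4. *The common type is late and $j=\infty$.* Then $f^Z_g$ vanishes on $v_1,\dots,v_p$. So $f^{Z_i}_g=f^Z_g$, and the invariant holds for $g$.

The pair $e$ falls under case 1. Case 2 therefore excludes at most $p-1$ values of $i$, and any remaining value proves the claim.

After at most $p$ applications of Claim 2, every pair is settled and $|Z|\le pR+p^2$. ∎

# 4 (Multi)Set-based refinement with bounded multiplicity

The simulation keeps a small anchor on multiplicities 4 and 5. To move it, we enclose both its old and its new position in a larger anchor, kept on multiplicities 1 and 2. Each anchor stays in place while the other one changes. Multiplicity 3 marks the vertex that is being substituted into the tuple.

## 4.1 Notation

Fix graphs $G,H$ and an order $K$. A *state* of $G$ is a function $m\colon V(G)\to\{0,\dots,5\}$ of weight $|m|=\sum_v m(v)\le K$. We call $m(v)$ the *level* of $v$, and write $\mathbf 1_S$ and $\mathbf 1_v$ for indicator functions. An *isomorphism of states* is a level-preserving isomorphism between the subgraphs induced by their supports.

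**Definition 2.** A *correspondence of order $K$* is a relation $\sim$ between the states of $G$ and the states of $H$ such that every state of $G$ has a partner, and $m\sim m'$ implies the following.

- **(C1)** The states $m$ and $m'$ are isomorphic.
- **(C2)** Let $i$ be a level and $\eta=\pm1$, with $0\le i+\eta\le5$ and $|m|+\eta\le K$. Then there is a bijection $\sigma\colon m^{-1}(i)\to m'^{-1}(i)$ such that $m+\eta\mathbf 1_v\sim m'+\eta\mathbf 1_{\sigma(v)}$ for all $v\in m^{-1}(i)$.

A state $n$ is an *$[a,b]$-variant* of $m$ if $n(v)\in[a,b]$ whenever $m(v)\in[a,b]$, and $n(v)=m(v)$ for all other $v$. For disjoint sets $Y$ and $Z$, we write $\langle Y,Z\rangle=5\cdot\mathbf 1_Y+4\cdot\mathbf 1_Z$.

## 4.2 Theoretical results

**Lemma 4.2.1.** *If $m\sim m'$ and $n$ is an $[a,b]$-variant of $m$, then $n\sim n'$ for some $[a,b]$-variant $n'$ of $m'$.*

*Proof.* Lower $m$ to the pointwise minimum of $m$ and $n$ in unit steps, and then raise it to $n$. The weight never exceeds $K$, and each step goes between two levels in $[a,b]$. By (C2), each step is matched in $H$ by a step between the same levels. ∎

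**Lemma 4.2.2.** *Let $(Y,Z)$ be an anchor of $G$ with $5|Y\cup Z|<K$, and suppose $\langle Y,Z\rangle\sim\langle Y',Z'\rangle$. For any two isomorphisms $\varphi,\psi$ between these states, there is an automorphism $\beta$ of $H$ that fixes every vertex outside $Y'$ and satisfies $\beta\psi=\varphi$ on $Y$.*

*Proof.* By Lemma 3.2.1, applied to $\varphi\psi^{-1}$, it suffices to show that $(Y',Z')$ is an anchor of $H$.

Let $y_1',y_2'\in Y'$ have the same profile, and let $u'\notin Y'$. If $u'\in Z'$, put $\theta=\varphi$. Otherwise, (C2) gives a vertex $u\notin Y\cup Z$ with

$$
\langle Y,Z\rangle+\mathbf 1_u\sim\langle Y',Z'\rangle+\mathbf 1_{u'},
$$

and we let $\theta$ be an isomorphism between these states.

In both cases, $\theta^{-1}(y_1')$ and $\theta^{-1}(y_2')$ lie in $Y$ and have the same profile, while $\theta^{-1}(u')\notin Y$. Since $(Y,Z)$ is an anchor, $u'$ is adjacent to both of $y_1',y_2'$ or to neither. ∎

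For $k\ge2$, use (3.1) to define

$$
s_1=s(k+1),\qquad s_2=s(s_1+s_1^2),\qquad K(k)=5s_2+1 .
$$

An anchor is *small* if its size is at most $s_1$.

**Proposition 4.2.3.** *If $G$ and $H$ have a correspondence of order $K\ge K(k)$, then $k$-WL does not distinguish them.*

*Proof.* We prove the following statement by induction on $t$.

> **(I$_t$)** Let $(Y,Z)$ be a small anchor of $G$, let $\langle Y,Z\rangle\sim\langle Y',Z'\rangle$, and let $\varphi$ be an isomorphism between these states. Then $C_t(\mathbf x)=C_t(\varphi\mathbf x)$ for all $\mathbf x\in Y^k$.

This suffices. Any tuple of $G$ is covered by a small anchor, and the state of that anchor has a partner. We thus obtain two tuples with equal colors in every round.

Statement (I$_0$) is immediate. Assume (I$_t$). All states used below have at most $s_2$ vertices in their support, so they respect the weight bound.

**Claim 3.** *Let $(Y^+,Z^+)$ be an anchor of size at most $s_2$. Let $n$ have level at least 2 on $Y^+$, level 1 on $Z^+$, and level 0 elsewhere. Let $n\sim n'$, and let $\psi$ be an isomorphism between these states. If $(Y_1,Z_1)$ is a small anchor with $Y_1\cup Z_1\subseteq Y^+$, then $C_t(\mathbf y)=C_t(\psi\mathbf y)$ for all $\mathbf y\in Y_1^k$.*

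Apply Lemma 4.2.1 first with $[2,5]$ and then with $[1,4]$. Since related states are isomorphic, we obtain

$$
\langle Y^+,Z^+\rangle\sim\langle\psi Y^+,\psi Z^+\rangle. \tag{4.1}
$$

Let $n_1$ be the $[2,5]$-variant of $n$ with level 5 on $Y_1$, level 4 on $Z_1$, and level 2 on the rest of $Y^+$. Take a $[2,5]$-variant $n_1'$ of $n'$ with $n_1\sim n_1'$, and an isomorphism $\psi_1$ between these states.

Lemma 4.2.1 with $[0,2]$ removes the lower levels and gives $\langle Y_1,Z_1\rangle\sim\langle\psi_1Y_1,\psi_1Z_1\rangle$. By (I$_t$),

$$
C_t(\mathbf y)=C_t(\psi_1\mathbf y).
$$

Because $n_1'$ is a $[2,5]$-variant of $n'$, we have $\psi_1Y^+=\psi Y^+$ and $\psi_1Z^+=\psi Z^+$. So both $\psi$ and $\psi_1$ are isomorphisms between the states in (4.1). By Lemma 4.2.2, an automorphism of $H$ maps $\psi_1\mathbf y$ to $\psi\mathbf y$. Automorphisms preserve colors, which proves the claim.

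Now fix $Y,Z,Y',Z',\varphi$ and $\mathbf x$ as in (I$_{t+1}$). Put $m=\langle Y,Z\rangle$ and $m'=\langle Y',Z'\rangle$. Say that $u\in V(G)$ *matches* $u'\in V(H)$ if

$$
C_t(\mathbf x[j\to u])=C_t\big((\varphi\mathbf x)[j\to u']\big)\qquad\text{for all }j\in[k].
$$

We already know that $C_t(\mathbf x)=C_t(\varphi\mathbf x)$. It remains to find a bijection $V(G)\to V(H)$ that sends every vertex to a match.

**Claim 4.** *Let $m_0\sim m_0'$ arise from $m$ and $m'$ by raising at most one vertex in each graph from level 0 to level 3. Let $W$ be a set of at most $s_1$ vertices of level 3 or 4 in $m_0$, containing the vertex of level 3 if there is one. Then there is an isomorphism $\psi$ from $m_0$ to $m_0'$ such that every $u\in W$ matches $\psi(u)$.*

For each $u\in W$, choose a small anchor covering $\{x_1,\dots,x_k,u\}$. The union of these anchors with $Y\cup Z$ has at most $s_1+s_1^2$ vertices and contains the support of $m_0$. Cover it by an anchor $(Y^+,Z^+)$ of size at most $s_2$.

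Let $n$ agree with $m_0$ on the support of $m_0$. Give it level 2 on the rest of $Y^+$, level 1 on $Z^+$, and level 0 elsewhere. This is a $[0,2]$-variant of $m_0$, so $n\sim n'$ for a $[0,2]$-variant $n'$ of $m_0'$. Let $\psi$ be an isomorphism from $n$ to $n'$. It restricts to an isomorphism from $m_0$ to $m_0'$, and also to one from $m$ to $m'$.

By Claim 3, for all $u\in W$ and $j\in[k]$,

$$
C_t(\mathbf x[j\to u])=C_t\big((\psi\mathbf x)[j\to\psi u]\big).
$$

By Lemma 4.2.2, an automorphism of $H$ maps $\psi\mathbf x$ to $\varphi\mathbf x$ and fixes every vertex outside $Y'$. It fixes $\psi u$ in particular, which proves the claim.

We define the bijection in three parts.

1. On $Y$, use $\varphi$. Every $u\in Y$ matches $\varphi(u)$ by (I$_t$).
2. On $Z$, apply Claim 4 with $m_0=m$, $m_0'=m'$ and $W=Z$. This gives a bijection $Z\to Z'$ of matching vertices.
3. On the remaining vertices, use the bijection $\sigma$ that (C2) provides for level 0. Thus $m+\mathbf 1_u\sim m'+\mathbf 1_{\sigma(u)}$. Raise $u$ twice more. Each time it is the only vertex on its level, so (C2) forces $m+3\cdot\mathbf 1_u\sim m'+3\cdot\mathbf 1_{\sigma(u)}$. Claim 4 with $W=\{u\}$ shows that $u$ matches $\sigma(u)$.

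This proves (I$_{t+1}$). ∎

**Theorem 4.2.4.** *For every $k\ge2$ and every $K\ge K(k)$, on all finite simple vertex-labeled graphs,*

$$
K\text{-WL}\{\!\{\cdot\}\!\}^*_5\ \sqsubseteq\ k\text{-WL}.
$$

*Proof.* Suppose the multiset algorithm does not distinguish $G$ and $H$. Identify a state $m$ with its multiset, padded by $K-|m|$ stars. Let $m\sim m'$ mean that the stable colors are equal.

The histograms agree, so every state has a partner. The initial colors give (C1).

The neighbors of $m$ of weight $|m|+\eta$ are exactly the states $m+\eta\mathbf 1_v$, and each occurs once. The color of such a neighbor determines how many vertices lie on each positive level. Together with the color of $m$, it therefore determines $\eta$ and $m(v)$. States of equal stable color have equal multisets of neighbor colors, which gives (C2).

Proposition 4.2.3 completes the proof. ∎

## 4.3 Set-based variants and neural architectures

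Multiplicities can be stored in pendant paths. Let $G^\dagger$ have vertex set $(V(G)\times[5])\cup\Pi$, where $|\Pi|=K$. Its edges and labels are as follows.

- The vertices $(v,1)$ induce a copy of $G$.
- The vertex $(v,i)$ is adjacent to $(v,i+1)$ for $i<5$.
- Every vertex of $\Pi$ is adjacent to every vertex outside $\Pi$.
- The label of $(v,i)$ consists of $i$ and the label of $v$. The vertices of $\Pi$ share one new label.

**Corollary 4.3.1.** *Let $K\ge K(k)$. If $k$-WL distinguishes $G$ and $H$, then each of $K\text{-WL}\{\cdot\}$, $\delta\text{-}K\text{-WL}\{\cdot\}$ and $\delta\text{-}K\text{-LWL}\{\cdot\}$ distinguishes $G^\dagger$ and $H^\dagger$.*

*Proof.* Call a $K$-set *proper* if it contains $(v,i-1)$ whenever it contains $(v,i)$ with $i>1$. A proper set represents the state that counts its vertices on each path, and every state is represented. The initial color determines whether a set is proper and, if so, the isomorphism type of its state. Two representatives of one state differ by a permutation of $\Pi$, so they have the same stable color.

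Suppose that one of the three algorithms fails. Relate two states if their representatives have the same stable color. Then every state has a partner, and (C1) holds.

The proper neighbors of weight $|m|\pm1$ arise by exchanging a padding vertex with a path vertex, so all of them are local. Among them, each state $m+\mathbf 1_v$ occurs $K-|m|$ times, and each state $m-\mathbf 1_v$ occurs $|m|$ times. After dividing by these factors, (C2) follows as in Theorem 4.2.4. Proposition 4.2.3 now gives a contradiction. ∎

For every finite labeled graph and number of rounds, a message-passing GNN with suitable weights induces the same partition as color refinement [Morris et al., 2019]. Apply this to the disjoint union of the two graphs of states. For every pair separated by $k$-WL, it follows that a GNN on star-padded multisets of order $K(k)$ and multiplicity at most five also separates the pair. The depth and weights may depend on the pair.

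Every graph class that is identified by one level of the WL hierarchy is now also identified by $K\text{-WL}\{\!\{\cdot\}\!\}^*_5$ for one fixed $K$. This includes the classes that exclude a minor [Grohe, 2017] and the classes of bounded rank-width [Grohe and Neuen, 2019].

## 4.4 Further comparisons

The star supplies padding when multiplicities are bounded. When they are unbounded, it is not needed to obtain a hierarchy.

**Proposition 4.4.1.** *For every $k\ge1$, $(k+1)\text{-WL}\{\!\{\cdot\}\!\}\sqsubseteq k\text{-WL}\{\!\{\cdot\}\!\}$.*

*Proof.* Let $\Omega_r$ be the disjoint union of the $r$-multisets of $G$ and those of $H$. Let $J$ be the operator that sums a function over the neighbors of a multiset.

Call a space of real functions on $\Omega_r$ *closed* if it contains the indicators of the initial colors and is closed under products and under $J$. Call it *balanced* if each of its members has the same sum over both graphs. The functions of the stable color form the smallest closed space. Hence the algorithm fails exactly when a balanced closed space exists.

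Let $\mathcal A$ be such a space on $\Omega_{k+1}$. The two graphs then have the same number $\nu$ of vertices. Put

$$
E_{a,b}\,g(M)=\sum_{u\neq w,\ M(u)=a,\ M(w)=b}g(M-u+w)\qquad(a\ge1,\ b\ge0).
$$

If $b\ne a-1$, the resulting change in the histogram of multiplicities determines $(a,b)$. That histogram is visible in the initial color, so in this case $E_{a,b}\mathcal A\subseteq\mathcal A$.

Call $M\in\Omega_{k+1}$ *peaked* if it has a unique vertex $v$ of largest multiplicity. For a function $f$ on $\Omega_k$, put $\tilde f(M)=f(M-v)$ if $M$ is peaked, and $\tilde f(M)=0$ otherwise. Let $\mathcal B=\{f:\tilde f\in\mathcal A\}$.

The space $\mathcal B$ contains the initial indicators and is closed under products. Each $N\in\Omega_k$ arises from as many peaked multisets as it has vertices of largest multiplicity. This number is determined by the initial color, so $\mathcal B$ is balanced.

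It remains to show closure under $J$. Define

$$
\mathsf Uf(M)=\sum_{u\in\operatorname{supp}M}f(M-u),\qquad \mathsf Dg(N)=\sum_w g(N+w).
$$

On $\Omega_k$ we have $\mathsf{DU}=\nu I+J$. It therefore suffices to prove $\mathsf U\mathcal B\subseteq\mathcal A$ and $\mathsf D\mathcal A\subseteq\mathcal B$. We may treat each histogram of $M$ separately.

Let $f\in\mathcal B$. If $u$ is the peak of $M$, then $f(M-u)=\tilde f(M)$. Otherwise let $a=M(u)$, and let $b\ge a$ be the largest multiplicity in $M-u$. Then $f(M-u)$ is the average of $\tilde f(M-u+w)$ over the vertices $w\ne u$ with $M(w)=b$. The vertices $u$ of multiplicity $a$ thus contribute a multiple of $E_{a,b}\tilde f$. Hence $\mathsf Uf\in\mathcal A$.

Let $g\in\mathcal A$, and let $M$ have peak $v$ of multiplicity $a$. We have

$$
\sum_{u\in\operatorname{supp}M}\mathsf Dg(M-u)=|\operatorname{supp}M|\,g(M)+Jg(M).
$$

For $u\ne v$, pass the removed copy of $u$ through $v$. This shows that the terms with $u\neq v$ sum to

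$$
\sum_{1\le c<a}E_{c,a}\Big(g+\sum_{0\le b<a}E_{a+1,b}\,g\Big)(M).
$$

Both right-hand expressions define functions in $\mathcal A$, and their difference is $\mathsf Dg(M-v)$. Hence $\mathsf Dg\in\mathcal B$. ∎

Finally, Theorem 4.2.4 cannot come from a general encoding of tuples by multisets. All the algorithms extend to relational structures by using induced substructures as initial colors, and there the statement fails.

**Proposition 4.4.2.** *For all $d,K\ge1$, there are two structures of arity $2(d+1)$ that are distinguished by $3(d+1)$-WL but not by $K\text{-WL}\{\!\{\cdot\}\!\}^*_d$.*

*Proof.* Put $q=d+1$ and $\ell=K+2$. Both structures consist of $\ell$ distinctly labeled copies of $[q]$, called blocks, arranged in a cycle. The first structure relates an enumeration of block $i$ to an enumeration of the next block if they have the same sign. The second does the same, except that it requires opposite signs between blocks $\ell$ and $1$.

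In the first structure one can pass through related enumerations once around the cycle and return to the initial enumeration. In the second one cannot. This property is expressible with $3q$ first-order variables, so $3q$-WL distinguishes the structures [Cai et al., 1992].

Now take any admissible multiset, and let $j$ be the first block that is not contained in its support. Each earlier block has two elements of equal multiplicity. Transposing such a pair in each of these blocks gives a multiplicity-preserving isomorphism between the two induced substructures. So the two runs of the multiset algorithm have identical initial colors and identical neighbor relations. ∎

# 5 Conclusion

On graphs, the order of a tuple can be replaced by bounded repetition. With star padding and a sufficiently large order, multiplicity five recovers every level of the WL hierarchy. The edges of the graph carry the order, up to ambiguities that are automorphisms and are therefore harmless.

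Two questions remain. The first is whether five can be lowered to one, which would settle the case of plain sets with padding. Our proof uses repetition to keep two overlapping anchors recognizable at the same time, and we do not know how to avoid this. The second is to determine the least order that suffices for bounded multiplicity.

# Bibliography

László Babai. Asymmetric coloring of locally finite graphs and profinite permutation groups: Tucker's Conjecture confirmed. *Journal of Algebra*, 2022. arXiv:2110.08492.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Martin Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory*. Cambridge University Press, 2017.

Martin Grohe and Daniel Neuen. Canonisation and definability for graphs of bounded rank width. In *LICS*, 2019.

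Antti Kuusisto and Carsten Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

Christopher Morris, Kristian Kersting, and Petra Mutzel. Glocalized Weisfeiler-Lehman graph kernels: Global-local feature maps of graphs. In *ICDM*, 2017.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

Christopher Morris, Gaurav Rattan, and Petra Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In *NeurIPS*, 2020.

Kazuo Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

Sang-il Oum. Rank-width and vertex-minors. *Journal of Combinatorial Theory, Series B*, 2005.

William T. Tutte. Menger's theorem for matroids. *Journal of Research of the National Bureau of Standards, Section B*, 1965.

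A. Vasileiou. *The Expressive Power of (Multi)Set-based Higher-order Graph Neural Networks*. Master's thesis, Delft University of Technology, 2023.

Lingxiao Zhao, Louis Härtel, Neil Shah, and Leman Akoglu. A practical, progressively-expressive GNN. In *NeurIPS*, 2022. arXiv:2210.09521.
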